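# Estimating the Adversarial Bayes Risk Takes a Dimension-Free Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The adversarial Bayes risk is the smallest robust error that any classifier can achieve on a distribution. It is used as a benchmark for defenses, but existing guarantees for estimating it need a number of labeled examples that is exponential in the dimension. We show that unlabeled data can remove this dependence. For every log-concave input distribution, every labeling and every Euclidean attack radius, the adversarial Bayes risk can be estimated to within $\varepsilon$ from $\exp(\tilde O(\varepsilon^{-4}))$ labels, requested non-adaptively from an unlabeled sample. The bound depends on neither the dimension nor the radius, and the input distribution need not be known. We further prove that $\exp(\varepsilon^{-\Omega(1)})$ labels are necessary, even if the input distribution is known and arbitrary points may be queried adaptively. The label complexity of the problem is therefore $\exp(\varepsilon^{-\Theta(1)})$.

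## 1 Introduction

Accurate classifiers can often be fooled by small perturbations of their inputs (Szegedy et al., 2014). Robust training reduces this vulnerability, but a substantial robust error usually remains. The error may be a failure of the training method, or it may be forced by the data. To tell which, one needs the *adversarial Bayes risk*, the infimum of the robust error over all classifiers.

Bhagoji et al. (2019) and Pydi & Jog (2020) characterize this quantity by optimal transport. On a finite sample, it is computed by matching nearby points with opposite labels. However, the sample value can be far from the population value. Take standard Gaussian inputs in $\mathbb R^d$, purely random labels and a fixed radius. Among $e^{o(d)}$ examples, with high probability no two are close. The sample value is then $0$, while the true value is $1/2$. Jog (2020) studies the sample complexity of estimating the population value and obtains bounds for Gaussian-smoothed distributions, but they grow exponentially with $d$.

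In this paper we ask how many *labels* are needed when unlabeled data is plentiful. For log-concave inputs, we answer the question up to the power of $1/\varepsilon$ in the exponent. We assume nothing about the labels or the optimal classifier. Our contributions are as follows.

- In Section 3.2.1, we show that $\exp(\tilde O(\varepsilon^{-4}))$ labels suffice in every dimension. The error is additive, and the risk is estimated at exactly the given radius.
- In Section 3.2.2, we show that $\exp(\varepsilon^{-\Omega(1)})$ labels are necessary, even for adaptive estimators and a known uniform distribution on a box. The same construction rules out estimators with $\mathrm{poly}(d,1/\varepsilon)$ labels.
- In Section 4, we give the estimator explicitly. It arranges unlabeled examples in a tree, requests their labels and runs a scalar recursion.

## 2 Related works

**Limits of adversarial robustness.** Besides the transport approach, Mahloujifar et al. (2019) and Prescott et al. (2021) estimate a different limit on robustness by measuring concentration over restricted families of sets. Lange & Vasilyan (2025) learn halfspaces robustly under subgaussian isotropic log-concave inputs. Lange et al. (2026) treat general classes of small boundary volume under Gaussian inputs. These learners use $d^{\mathrm{poly}(1/\varepsilon)}$ examples and compete with a specified class.

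**Estimating without learning.** Balcan et al. (2012) introduce active testing, in which labels are requested from an unlabeled sample. They test the margin assumption in constant dimension, with a gap between the two margins being compared. The adversarial Bayes risk is the mass that must be deleted for this assumption to hold, so our problem is its tolerant version. Blum & Hu (2018) and Kong & Valiant (2018) estimate the best error of particular classes with fewer labels than learning needs. Kothari et al. (2014) and Neeman (2014) give dimension-free testers for surface area based on noise sensitivity. Those testers do not estimate the optimal robust error.

**Local algorithms for matchings.** Our estimator follows the principle of Parnas & Ron (2007): run a local algorithm at random vertices and average. Its recursion is a damped Sinkhorn iteration, as in Chizat et al. (2018). On the negative side, Behnezhad et al. (2023) prove that estimating the matching size of a graph has a cost exponential in $1/\varepsilon$. We borrow their idea of hiding long paths of rare edges among edges that erase information. Their result concerns adjacency queries to a graph. A label query in $\mathbb R^d$ reveals different information, so we give a separate construction and proof.

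## 3 Main results

### 3.1 Notations and definitions

Let $(X,Y)$ take values in $\mathbb R^d\times\{\pm1\}$. Write $\mu$ for the law of $X$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. Put $\mu_+=\eta\mu$ and $\mu_-=(1-\eta)\mu$. We call $\mu$ *log-concave* if it has a log-concave density. The Euclidean norm is $|\cdot|$, and $\Phi$ is the standard normal distribution function.

A classifier is a Borel map $h:\mathbb R^d\to\{\pm1\}$. Its *stable sets* are
$$S_r^\pm(h)=\{x:\ h(x')=\pm1\text{ whenever }|x'-x|\le r\}.$$
They are measurable in the completion of $\mu$.

**Definition 1** (Adversarial Bayes risk). The robust risk of $h$ at radius $r>0$ is
$$R_r(h)=\mathbb P\big(\exists x':|x'-X|\le r,\ h(x')\ne Y\big)=\mu_+\big(S_r^+(h)^c\big)+\mu_-\big(S_r^-(h)^c\big).$$
The adversarial Bayes risk is $R_r^*=\inf_hR_r(h)$. Constant classifiers show that $R_r^*\le1/2$.

**Definition 2** (Estimators). An *active estimator* receives independent examples with their labels hidden and may request some of those labels. It is not given $\mu$. It is *non-adaptive* if it chooses all requests before seeing any label. A *query estimator* knows $\mu$, may adaptively choose arbitrary points $x$, and receives for each an independent label drawn according to $\eta(x)$.

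A query estimator can simulate an active one. We prove the upper bound in the weaker model and the lower bound in the stronger one.

### 3.2 Label complexity analysis

We state the two theorems and their key lemmas here. Complete proofs are in the appendix.

#### 3.2.1 General upper bound

**Theorem 1.** *Let $\varepsilon,\zeta\in(0,1/2)$ and $r>0$. There is a non-adaptive active estimator that almost surely reads finitely many unlabeled examples and requests at most*
$$\exp\!\big(O(\varepsilon^{-4}\log^3(1/\varepsilon))\big)\cdot\log(1/\zeta)$$
*labels, with the following guarantee. For every $d$, every log-concave $\mu$ on $\mathbb R^d$ and every $\eta$, its output satisfies $|\hat R-R_r^*|\le\varepsilon$ with probability at least $1-\zeta$. The implied constant is universal.*

**Proof sketch.** The proof has three steps. The first expresses distance through noise. Draw $X\sim\mu$ and set $Z=X+\sigma G$, where $G$ is an independent standard Gaussian vector. Draw $X'$ as a conditionally independent copy of $X$ given $Z$. The transition $X\to X'$ is reversible with respect to $\mu$; it is the proximal sampler of Lee et al. (2021). Define
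$$Q(A,B)=\mathbb P(X\in A,\ X'\in B).$$

**Lemma 1.** *Let $A,B\subseteq\mathbb R^d$ be measurable.*

*(a) If $\mu$ is log-concave and $\operatorname{dist}(A,B)\ge2r$, then $Q(A,B)\le e^{-r^2/\sigma^2}$.*

*(b) For every $\mu$, some classifier $h$ satisfies*
$$\mu(A\setminus S_r^+(h))+\mu(B\setminus S_r^-(h))\le\frac{\sqrt{Q(A,B)}}{\Phi(-r/\sigma)}.$$

The two parts have the same leading exponent. Thus $Q$ detects separation up to a small relative change in the radius. The second step shows that such a change has little effect on the optimal risk.

**Lemma 2.** *If $\mu$ is log-concave, then $R^*_{(1+\gamma)r}\le R_r^*+4\gamma$ for all $r,\gamma>0$.*

The third step computes an approximate fractional vertex cover on a random tree. For $0<\gamma\le1/10$, set
$$a^2=\frac{6\log(1/\gamma)}{\gamma},\qquad\sigma=\frac ra,\qquad\Delta=\big\lfloor\gamma e^{(1+\gamma)^2a^2}\big\rfloor,\qquad\beta=\frac{\log(\Delta/\gamma)}{\gamma}.\tag{1}$$
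Take the infinite $\Delta$-regular tree with vertex set $V$ and root $o$. Draw $X_o\sim\mu$, and generate each child from its parent by an independent transition $X\to X'$. Given all the points, label them independently according to $\eta$. For $c\in[0,2]^V$, define
$$(\Psi c)_v=\max\Big\{0,\ \frac1{\beta+\gamma}\log\sum_{u\sim v:\,Y_u\ne Y_v}e^{\beta(1-c_u)}\Big\},\tag{2}$$
with $\log0=-\infty$.

**Lemma 3.** *The map $\Psi$ is a contraction of $[0,2]^V$ in the supremum norm, with factor $\beta/(\beta+\gamma)$. If $\mu$ is log-concave, its fixed point $c$ satisfies*
$$R_r^*-5\gamma\ \le\ \mathbb Ec_o\ \le\ R^*_{(1+\gamma)r}+6\gamma.$$

By contraction, $c_o$ is nearly determined by the labels in a ball whose size depends only on $\gamma$.

#### 3.2.2 Lower bound for the uniform distribution on a box

The next theorem shows that the exponential dependence on accuracy cannot be removed.

**Theorem 2.** *For every sufficiently large even $K$, there are a box in dimension $d=3K+3$ and a radius $r>0$ with the following property. Let $\mu$ be uniform on the box. Any query estimator that, for every $\eta$, estimates $R_r^*$ to within $K^{-120}$ with probability at least $2/3$ needs more than $2^{K/2}/3$ labels.*

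Taking $K$ close to $\varepsilon^{-1/120}$ gives a lower bound of $2^{\Omega(\varepsilon^{-1/120})}$. We have not optimized the constant $120$.

**Proof sketch.** We hide many paths in a graph, draw the graph on a grid, and encode the drawing in the labels.

A *layered graph* has $K$ layers, each a copy of $\{0,1\}^{3K}$ and hence of size $n=2^{3K}$. Arcs go from one layer to the next. Some vertices of the first layer are *sources*, and some of the last layer are *sinks*. Both are called *terminals*. A *probe* either asks whether a vertex is a terminal, or names at most $2n$ pairs of vertices and receives all arcs among those pairs. Below, $o(1)$ refers to $K\to\infty$.

**Lemma 4.** *There are distributions Yes and No over layered graphs, and a number $\bar\tau$, with the following properties.*

*(a) Under No there is no source–sink path. Under Yes, with probability $1-o(1)$, there are at least $n/(8K)$ vertex-disjoint source–sink paths.*

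*(b) Under both, the number of terminals is within $n/(32K)$ of $\bar\tau$ with probability $1-o(1)$. Any fixed set of $2n$ pairs contains more than $K^7$ arcs with probability at most $2^{-K^7}$.*

*(c) Every adaptive algorithm with at most $2^{K/2}$ probes distinguishes Yes from No with advantage $o(1)$.*

Divide a box with integer side lengths into unit cubes, called *cells*. A *network* on the box consists of directed arcs between cells that share a face, and disjoint sets of source and sink cells. The *local data* of a cell are its outgoing arcs and its terminal status.

**Lemma 5.** *Layered graphs can be mapped to networks on a fixed box in dimension $3K+3$, with $N\le3K^{16}n$ cells, so that three probes determine the local data of any cell. The map preserves the number of terminals and the absence of source–sink paths. Under Yes, with probability $1-o(1)$, the network has at least $n/(8K)$ cell-disjoint source–sink paths.*

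**Lemma 6.** *Let $\mu$ be uniform on a box in $\mathbb R^d$ with $N$ cells. Let $0<\alpha\le1$, $\theta=\alpha/(200d^2)$ and $r=\theta^4$. Each network defines a function $\eta$ whose restriction to a cell depends only on that cell's local data. If the network has $\tau$ terminals, then:*

*(a) if it has no source–sink path, $2R_r^*-1\le\theta^5(-\tau/N+\alpha/2)$;*

*(b) if it has at least $\alpha N$ cell-disjoint source–sink paths, $2R_r^*-1\ge\theta^5(-\tau/N+3\alpha/2)$.*

## 4 Algorithm

The transition $X\to X'$ can be sampled exactly without knowing $\mu$. Given $Z=z$, the law of $X'$ is proportional to $e^{-|x-z|^2/(2\sigma^2)}\mu(dx)$. Rejection sampling from the unlabeled examples therefore suffices.

> **Algorithm 1: Estimating the adversarial Bayes risk**
>
> **Input:** radius $r$, accuracy $\varepsilon$, failure probability $\zeta$.
>
> 1. Set $\gamma=\varepsilon/12$ and define $\sigma,\Delta,\beta$ by (1). Set $T=\lceil(2\beta/\gamma)\log(2/\gamma)\rceil$ and $J=\lceil2\gamma^{-2}\log(2/\zeta)\rceil$.
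> 2. Take $J$ copies of the radius-$T$ ball in the $\Delta$-regular tree. Place a fresh unlabeled example at each root.
> 3. For each child of a vertex holding $x$, draw a fresh $z\sim\mathcal N(x,\sigma^2I)$. Read fresh examples $x'$, accepting each with probability $e^{-|x'-z|^2/(2\sigma^2)}$. Place the first accepted example at the child.
> 4. Request the labels of all placed examples.
> 5. On each tree, start from $c=0$ and apply (2) $T$ times.
> 6. Output the average $\hat R$ of the $J$ root values.

**Remark.** Step 3 can consume a number of unlabeled examples that is exponential in $d$. If $\mu$ is a known standard Gaussian or uniform distribution on a box, a query estimator can instead sample each transition with $O(d)$ one-dimensional draws. Also, the guarantee $\hat R\ge R_r^*-\varepsilon$ holds for every $\mu$, since that half of the proof does not use log-concavity.

## 5 Conclusion

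For log-concave inputs, the number of labels needed to estimate the best achievable Euclidean robust error is $\exp(\varepsilon^{-\Theta(1)})$, in the worst case over dimensions and radii. The cost of high dimension can be paid entirely in unlabeled data, while the cost of high accuracy must be paid in labels. The exact power of $1/\varepsilon$ remains open, as does the problem for other norms.

## References

- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2008.
- M.-F. Balcan, E. Blais, A. Blum, L. Yang. Active property testing. FOCS 2012.
- S. Behnezhad, M. Roghani, A. Rubinstein. Local computation algorithms for maximum matching: new lower bounds. FOCS 2023.
- A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS 2019.
- A. Blum, L. Hu. Active tolerant testing. COLT 2018.
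- L. Bungert, N. García Trillos, R. Murray. The geometry of adversarial training in binary classification. *Information and Inference*, 2023.
- L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. *Math. Comp.*, 2018.
- J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML 2019.
- V. Jog. Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. arXiv:2006.09568, 2020.
- W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS 2018.
- P. Kothari, A. Nayyeri, R. O'Donnell, C. Wu. Testing surface area. SODA 2014.
- J. Lange, C. Marcussen, A. Vasilyan. Geometrically constrained learning I: agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026.
- J. Lange, A. Vasilyan. Robust learning of halfspaces under log-concave marginals. arXiv:2505.13708, 2025.
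- Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT 2021.
- S. Mahloujifar, X. Zhang, M. Mahmoody, D. Evans. Empirically measuring concentration: fundamental limits on intrinsic robustness. NeurIPS 2019.
- B. Maurey. Some deviation inequalities. *GAFA*, 1991.
- R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
- E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *PTRF*, 2015.
- J. Neeman. Testing surface area with arbitrary accuracy. STOC 2014.
- M. Parnas, D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theor. Comput. Sci.*, 2007.
- J. Prescott, X. Zhang, D. Evans. Improved estimation of concentration under $\ell_p$-norm distance metrics using half spaces. ICLR 2021.
- M. S. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. ICML 2020.
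- D. Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.*, 1976.
- G. Strang. Maximal flow through a domain. *Math. Programming*, 1983.
- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
- C. Szegedy et al. Intriguing properties of neural networks. ICLR 2014.
- C. Villani. *Topics in Optimal Transportation*. 2003.

## A Background on convexity and transport

We use four known results.

**Fact 1** (Prékopa–Leindler). If nonnegative measurable functions satisfy $f_{1/2}((x+x')/2)\ge\sqrt{f_0(x)f_1(x')}$ for all $x,x'$, then $\int f_{1/2}\ge(\int f_0\int f_1)^{1/2}$.

**Fact 2** (Gaussian Neyman–Pearson bound; Cohen et al., 2019). If $\mathbb P(x+\sigma G\in E)<\Phi(-r/\sigma)$ and $|x'-x|\le r$, then $\mathbb P(x'+\sigma G\in E)<1/2$.

**Fact 3** (Strassen, 1965). Consider measures on $\{(x,x'):|x-x'|\le s\}$ whose marginals are at most $\mu_+$ and $\mu_-$. Their maximum total mass is
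$$\inf_{A\text{ closed}}\big[\mu_+(A^c)+\mu_-(A^s)\big],$$
where $A^s$ is the closed $s$-neighborhood of $A$. This is Theorem 1.27 of Villani (2003), after padding each measure to mass one with an isolated atom that cannot be matched.

**Fact 4** (Displacement convexity; McCann, 1997). Let $\mu$ be log-concave, and let $\nu_0,\nu_1\le C\mu$ be probability measures. If $(X_0,X_1)$ is their optimal coupling for squared Euclidean distance, then the law of $(1-t)X_0+tX_1$ is at most $C\mu$ for all $t\in[0,1]$. For general log-concave $\mu$, this follows from Theorem 9.4.12 of Ambrosio et al. (2008), applied to $\int(d\nu/d\mu)^p\,d\mu$ with $p\to\infty$.

## B Proof of Theorem 1

### B.1 Proof of Lemma 1

Put $p(z)=\mathbb P(X\in A\mid Z=z)$ and $q(z)=\mathbb P(X\in B\mid Z=z)$. Then $Q(A,B)=\mathbb E[p(Z)q(Z)]$.

(a) We use the argument of Maurey (1991). The conditional density $\rho$ of $X$ given $Z=z$ is a log-concave function times $e^{-|x-z|^2/(2\sigma^2)}$. Hence
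$$\rho\Big(\frac{x+x'}2\Big)\ge e^{|x-x'|^2/(8\sigma^2)}\sqrt{\rho(x)\rho(x')}.$$
Apply Fact 1 with $f_0=\rho\mathbf 1_A$, $f_1=\rho\mathbf 1_B$ and $f_{1/2}=e^{-r^2/(2\sigma^2)}\rho$. This gives $p(z)q(z)\le e^{-r^2/\sigma^2}$ for every $z$.

(b) Let $g(z)=1$ if $p(z)\ge q(z)$, and $g(z)=-1$ otherwise. Then
$$\mathbb P(X\in A,\,g(Z)=-1)+\mathbb P(X\in B,\,g(Z)=1)=\mathbb E\min\{p(Z),q(Z)\}\le\sqrt{Q(A,B)}.$$
Let $h(x)=\operatorname{sign}\mathbb Eg(x+\sigma G)$, with $\operatorname{sign}0=1$. By Fact 2, if $x\notin S_r^\pm(h)$, then $\mathbb P(g(x+\sigma G)=\mp1)\ge\Phi(-r/\sigma)$. Markov's inequality finishes the proof. ∎

### B.2 Proof of Lemma 2

Let $r'=(1+\gamma)r$. For closed $A$, the classifier that is positive exactly on $A^{r'}$ has robust risk at most $\mu_+(A^c)+\mu_-(A^{2r'})$ at radius $r'$. So Fact 3 gives a measure $\Gamma$ of mass at least $R^*_{r'}$, supported on $\{|x-x'|\le2r'\}$, with marginals at most $\mu_+$ and $\mu_-$.

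Fix a classifier $h$. Let $A\subseteq S_r^+(h)$ and $B\subseteq S_r^-(h)$ be Borel subsets of full measure. Then
$$m:=\Gamma(A\times B)\ge R^*_{r'}-R_r(h).$$
It suffices to prove $m\le4\gamma$, and we may assume $m>0$.

The marginals of $\Gamma|_{A\times B}/m$ are at most $\mu/m$. Let $(X_0,X_1)$ be their optimal coupling for squared distance, and put $D=|X_0-X_1|$ and $s=2r$. We have $D\ge s$ almost surely, and $\mathbb ED\le(\mathbb ED^2)^{1/2}\le(1+\gamma)s$. By Markov's inequality for $D-s$, the event $D\le s':=(1+2\gamma)s$ has probability at least $1/2$.

Let $f=\operatorname{dist}(\cdot,A)$ and $X_t=(1-t)X_0+tX_1$. The function $f$ is 1-Lipschitz, with $f(X_0)=0$ and $f(X_1)\ge s$. On the event above,
$$ts'-2\gamma s=s-(1-t)s'\le f(X_t)\le ts'.$$
Fact 4 therefore gives, for every $t\in[0,1]$,
$$\mu\{x:\ ts'-2\gamma s\le f(x)\le ts'\}\ge m/2.$$
Each $x$ belongs to this set for a set of $t$ of length at most $2\gamma s/s'\le2\gamma$. Integrating over $t$ yields $m/2\le2\gamma$. ∎

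### B.3 Proof of Lemma 3

**The fixed point.** Since $\log\Delta\le\gamma\beta$, the values of $\Psi$ lie in $[0,1+\gamma]$. The log-sum-exp function is 1-Lipschitz in the supremum norm, which gives the contraction factor.

Write $\xi_v=(X_v,Y_v)$. By reversibility, the law of $(\xi_v)_{v\in V}$ is invariant under all automorphisms of the tree. The same holds for $(\xi_v,c_v)_{v\in V}$, because $c=\lim_k\Psi^k0$. For adjacent $u,v$, define
$$f_{uv}=\mathbf 1[Y_u\ne Y_v]\,e^{\beta(1-c_u-c_v)},\qquad\ell_v=\sum_{u\sim v}f_{uv}.$$
The fixed point equation says that $\ell_v\le e^{\gamma c_v}$, with equality when $c_v>0$. Consequently,
$$\ell_v\le e^{2\gamma},\qquad c_v\le c_v\ell_v,\qquad c_u+c_v\ge1-\gamma\ \text{ if }u\sim v\text{ and }Y_u\ne Y_v.\tag{3}$$
The last inequality uses $f_{uv}\le e^{2\gamma}$ and $\beta\ge2$. From now on, fix a neighbor $u$ of $o$.

**Upper bound.** If $c_o+c_u>1+\gamma$, then $f_{ou}\le e^{-\beta\gamma}=\gamma/\Delta$. Using (3), invariance and $c_o+c_u\le4$, we get
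$$\mathbb Ec_o\le\mathbb E[c_o\ell_o]=\frac\Delta2\mathbb E[f_{ou}(c_o+c_u)]\le(1+\gamma)\frac\Delta2\mathbb Ef_{ou}+2\gamma.$$

Let $r'=(1+\gamma)r$ and fix a classifier $h$. Let $e_v$ indicate that $h$ makes a robust error on $\xi_v$ at radius $r'$. If $Y_o\ne Y_u$ and $e_o=e_u=0$, then $X_o$ and $X_u$ lie in opposite stable sets, which are at distance at least $2r'$. By Lemma 1(a), this event has probability at most $2e^{-(1+\gamma)^2a^2}\le2\gamma/\Delta$. Hence
$$\frac\Delta2\mathbb Ef_{ou}\le\frac\Delta2\mathbb E[f_{ou}(e_o+e_u)]+e^{2\gamma}\gamma=\mathbb E[\ell_oe_o]+e^{2\gamma}\gamma\le e^{2\gamma}\big(R_{r'}(h)+\gamma\big).$$
Take the infimum over $h$. Since $(1+\gamma)e^{2\gamma}\le1+4\gamma$ and $R^*_{r'}\le1/2$, we obtain $\mathbb Ec_o\le R^*_{r'}+6\gamma$.

**Lower bound.** Let $\bar c(\xi_o)=\mathbb E[c_o\mid\xi_o]$, with $\bar c$ Borel and valued in $[0,2]$. For each neighbor $v$ of $o$, put
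$$D_v=\mathbb E[c_o\mid\xi_o,\xi_v]-\bar c(\xi_o).$$
Given $\xi_o$, these $\Delta$ variables are independent, identically distributed and centered. Moreover, $\mathbb E[(c_o-\bar c(\xi_o))D_v]=\mathbb ED_v^2$. Bessel's inequality gives
$$\Delta\,\mathbb ED_u^2\le\mathbb E(c_o-\bar c(\xi_o))^2\le1.$$
Exchanging $o$ and $u$ shows that $\mathbb E[c_u\mid\xi_o,\xi_u]=\bar c(\xi_u)+D'$, where $D'$ has the same law as $D_u$. Conditioning (3) on $(\xi_o,\xi_u)$ gives
$$\bar c(\xi_o)+\bar c(\xi_u)+D_u+D'\ge1-\gamma\qquad\text{on }\{Y_o\ne Y_u\}.$$
By Chebyshev's inequality,
$$\mathbb P\big(Y_o\ne Y_u,\ \bar c(\xi_o)+\bar c(\xi_u)<1-3\gamma\big)\le\frac1{\gamma^2\Delta}.\tag{4}$$

For $t\in[0,1]$, let
$$A_t=\{x:\eta(x)\ge\gamma,\ \bar c(x,1)<t\},\qquad B_t=\{x:\eta(x)\le1-\gamma,\ \bar c(x,-1)<1-3\gamma-t\}.$$
Given $X_o\in A_t$ and $X_u\in B_t$, the labels are $(1,-1)$ with probability at least $\gamma^2$. So (4) implies $Q(A_t,B_t)\le1/(\gamma^4\Delta)$. By Lemma 1(b),
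$$R_r^*\le\mu_+(A_t^c)+\mu_-(B_t^c)+\frac1{\gamma^2\sqrt\Delta\,\Phi(-a)}.\tag{5}$$

Average (5) over $t\in[0,1]$. The conditions on $\eta$ contribute at most $\gamma$ to the first two terms. The conditions on $\bar c$ contribute at most $\mathbb Ec_o+3\gamma$.

For the last term, we have $1\le a\le1.25/\gamma$, $\Phi(-a)\ge e^{-a^2/2}/(6a)$ and $\Delta\ge(\gamma/2)e^{(1+2\gamma)a^2}$. Since $e^{\gamma a^2}=\gamma^{-6}$,
$$\sqrt\Delta\,\Phi(-a)\ge\frac{\sqrt{\gamma/2}\;\gamma^{-6}}{6a}\ge\frac{\gamma^{-9/2}}{11}\ge\gamma^{-3}.$$
The last term of (5) is thus at most $\gamma$, and $R_r^*\le\mathbb Ec_o+5\gamma$. ∎

### B.4 Completing the proof

In Algorithm 1, acceptance has positive probability and does not depend on the hidden label. So the algorithm terminates almost surely, and its trees are independent copies of the radius-$T$ ball in the process of Lemma 3.

Each computed root value equals $(\Psi^T0)_o$, which depends only on that ball. It differs from $c_o$ by at most $2(1+\gamma/\beta)^{-T}\le\gamma$. By Lemmas 2 and 3, $|\mathbb Ec_o-R_r^*|\le10\gamma$. By Hoeffding's inequality, $\hat R$ is within $\gamma$ of its mean with probability at least $1-\zeta$. The total error is then at most $12\gamma=\varepsilon$.

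The number of labels is at most $2J\Delta^T$. Here $\log\Delta=O(\gamma^{-1}\log(1/\gamma))$ and $T=O(\gamma^{-3}\log^2(1/\gamma))$, which gives the stated bound. ∎

## C Proof of Theorem 2

### C.1 Proof of Lemma 4

**The construction.** Each vertex has a hidden type in $\{1,\dots,K\}$. Set
$$\delta=\frac1{2K},\qquad\kappa=\frac1{4K^2},\qquad p=\frac\kappa8,\qquad\Lambda=K^5.$$
The type distribution $\pi_j$ of layer $j$ has distribution function $\Pi_j$, defined by
$$\Pi_1(i)=\frac iK,\qquad\Pi_{j+1}(i)=\frac{\Pi_j(i)}{1-\delta+\delta\Pi_j(i)}.$$
The map $x\mapsto x/(1-\delta+\delta x)$ fixes $0$ and $1$, and its derivative on $[0,1]$ lies in $[1-\delta,(1-\delta)^{-1}]$. Hence $1/(2K)\le\pi_j(i)\le2/K$ for all $i,j\le K$.

For $j<K$, define two random steps on types.

- The *swap step* $H_j$ does nothing with probability $1-p$. With probability $p$, it draws a value from $\pi_j$ conditioned on $\{j,j+1\}$, and replaces the current type by that value if the current type lies in $\{j,j+1\}$. This step is reversible for $\pi_j$.
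- The *min step* $M_j$ sends $a$ to $\min(a,C)$. Here $\mathbb P(C=i)=\delta\pi_{j+1}(i)$ and $\mathbb P(C=\infty)=1-\delta$.

The identity $1-\Pi_{j+1}=(1-\Pi_j)(1-\delta\Pi_{j+1})$ shows that $M_j$ takes $\pi_j$ to $\pi_{j+1}$. For $b<a$, the joint probability of the move $a\to b$ is $\delta\pi_j(a)\pi_{j+1}(b)$. So the reversal of $M_j$ is the *max step* $b\mapsto\max(b,C')$, where $\mathbb P(C'=i)=\delta\pi_j(i)$ and $\mathbb P(C'=-\infty)=1-\delta$.

Let $P_j$ be the kernel that applies $H_j$ and then $M_j$. **Under No, replace $H_{K/2}$ by the identity.** This is the only difference between the two distributions. In both cases, put
$$\rho_j(a,b)=\frac{P_j(a,b)}{\pi_{j+1}(b)}\le2K.$$
Averaging $\rho_j$ over either argument, with its layer's type distribution, gives $1$.

Draw all types $t_v$ independently. For $u$ in layer $j$ and $v$ in layer $j+1$, independently draw a Poisson count with mean $(\Lambda/n)\rho_j(t_u,t_v)$. Include the arc $(u,v)$ if the count is positive. The sources are the vertices of type $1$ in layer $1$. The sinks are the vertices of type $K$ in layer $K$.

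**Proof of (a).** Along an arc leaving layer $j$, the type can increase only from $j$ to $j+1$. Under No, it cannot pass from $K/2$ to $K/2+1$, so no source reaches a sink.

Under Yes, let $V_j$ be the vertices of type $j$ in layer $j$. With probability $1-o(1)$, all $V_j$ have size at least $n/(4K)$. Also,
$$\rho_j(j,j+1)\ge P_j(j,j+1)\ge p\cdot\tfrac15\cdot(1-\delta)\ge p/10.$$
Given the types, consider subsets of $V_j$ and $V_{j+1}$ of size at least $n/(16K)$ each. The probability that some such pair of subsets has no arc between them is at most
$$K\,4^n\exp\Big(-\frac{\Lambda pn}{2560K^2}\Big)=o(1).$$

Assume that no such pair exists, and choose disjoint paths through $V_1,\dots,V_K$ greedily. While fewer than $n/(8K)$ paths have been chosen, each $V_j$ has more than $n/(8K)$ unused vertices. If at least $n/(16K)$ unused vertices of $V_j$ are reachable from a source through unused vertices, then fewer than $n/(16K)$ unused vertices of $V_{j+1}$ are not. By induction on $j$, another path exists.

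**Proof of (b).** The number of terminals is a sum of $2n$ independent indicators, with the same law in both cases. Take $\bar\tau$ to be its mean and apply Hoeffding's inequality. The number of arcs among $2n$ fixed pairs is dominated by a Poisson variable of mean $4K^6$. It exceeds $K^7$ with probability at most $(4e/K)^{K^7}\le2^{-K^7}$.

**Proof of (c).** We may assume that the algorithm is deterministic, and we let probes reveal the Poisson counts themselves. Put $q=2^{K/2}$.

*Step 1: reduction to a forest.* We compare the graph with a broadcast process, as is usual for block models (Mossel et al., 2015).

In the *ideal experiment*, all counts are independent Poisson variables of mean $\Lambda/n$. Newly probed pairs are examined one at a time, in a fixed order. A vertex becomes *seen* when it is an endpoint of a discovered arc or the subject of a terminal probe. Types are generated as follows.

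- If a new arc has exactly one seen endpoint, the other endpoint becomes its child. The child's type is drawn by $P_j$ or its reversal, according to the direction.
- If neither endpoint is seen, the tail becomes a root and the head becomes its child.
- An unseen vertex in a terminal probe becomes a root.

Each root draws its type from its layer's distribution. The experiment aborts if an arc joins two seen vertices, if a count exceeds one, or if more than $2^K$ vertices are seen.

The expected number of seen vertices is at most $5\Lambda q$. Before an abort, at most $4^K$ pairs are examined with both endpoints already seen. So the abort probability is at most
$$5\Lambda q\,2^{-K}+4^K\Lambda/n+2nq(\Lambda/n)^2=o(1).$$

Fix a transcript that does not abort. Let $W$ be its seen vertices, $A$ its examined pairs and $F$ its arcs. Suppressing layer indices, its ideal probability is
$$(\Lambda/n)^{|F|}\sum_{t_W}\ \prod_{v\in W}\pi(t_v)\prod_{(u,v)\in F}\rho(t_u,t_v)\cdot e^{-\Lambda|A|/n},$$
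where the sum is over types consistent with the terminal answers. Its probability in the actual graph is the same expression, with the last factor replaced by
$$\mathbb E\Big[\exp\Big(-\frac\Lambda n\sum_{(u,v)\in A}\rho(t_u,t_v)\Big)\ \Big|\ t_W\Big].$$
A pair with an endpoint outside $W$ has conditional mean $\mathbb E[\rho\mid t_W]=1$. By Jensen's inequality, this factor is at least
$$e^{-\Lambda|A|/n}\,e^{-2K\Lambda|W|^2/n}\ge(1-o(1))\,e^{-\Lambda|A|/n},$$
uniformly over transcripts. Thus the actual and ideal transcripts are within $o(1)$ in total variation, under both Yes and No.

*Step 2: the two ideal experiments are close.* We trace threshold events backward through the forest, in the manner of Siegmund (1976), and expose randomness only when needed.

Subdivide each forest edge into its two steps: one swap step, and one min or max step. For a node $v$, write $Z_i(v)=\mathbf 1[t_v\le i]$, so that $Z_0=0$ and $Z_K=1$. A terminal probe asks for $Z_1$ or $Z_{K-1}$.

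Represent the variable of each min step as $C=\min\{i:\omega_i=1\}$, with independent bits satisfying
$$\mathbb P(\omega_i=1)=\mathbb P(C=i\mid C\ge i)\ge\kappa.$$
Similarly, represent each $C'$ as $\max\{i:\omega_i=1\}$, with independent bits of mean at least $\kappa$.

All computed values are stored. A request for $Z_i(v)$ is answered immediately if its value is stored, if $i\in\{0,K\}$, or if $v$ is a root. Otherwise, let $v'$ be the parent of $v$ and proceed according to the step from $v'$ to $v$.

- *Min step.* Here $Z_i(v)=Z_i(v')\vee\omega_1\vee\dots\vee\omega_i$. Expose $\omega_i$, and answer $1$ if it is $1$. Otherwise request $Z_i(v')$. If that is $1$, answer $1$. If it is $0$, expose $\omega_1,\dots,\omega_i$ and store $Z_{i'}(v)$ for all $i'\le i$. These values are now determined, because $Z_{i'}(v')=0$.
- *Max step.* Here $Z_i(v)=Z_i(v')\wedge\neg\omega_{i+1}\wedge\dots\wedge\neg\omega_K$. Expose $\omega_{i+1}$, and answer $0$ if it is $1$. Otherwise request $Z_i(v')$. If that is $0$, answer $0$. If it is $1$, expose $\omega_{i+1},\dots,\omega_K$ and store $Z_{i'}(v)$ for all $i'\ge i$.
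- *Swap step $H_j$.* If $i\ne j$, return $Z_i(v')$. If $i=j$, expose the randomness of the step. With probability $1-p$, return $Z_j(v')$. Otherwise return $Z_{j+1}(v')$ if the drawn value is $j$, and $Z_{j-1}(v')$ if it is $j+1$.

These rules maintain the following invariant between probes. If $Z_i(v)$ is not stored, then the randomness that its request examines before contacting the parent has never been exposed.

Each terminal probe therefore starts a single chain of requests toward a root. Conditional on everything exposed so far, the chain passes each min or max step with probability at most $1-\kappa$. It changes its index at each swap step with probability at most $p$. These bounds hold however the algorithm has chosen the forest.

From any position in the chain, the $k$-th upcoming swap step is preceded by at least $k-2$ min or max steps. So the conditional probability of one more index change is at most
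$$\sum_{k\ge1}p(1-\kappa)^{\max(k-2,0)}\le\frac{2p}\kappa=\frac14.$$
Reaching index $K/2$ takes at least $K/2-1$ changes, which has probability at most $4\cdot2^{-K}$.

Run the two ideal experiments with the same randomness. They agree until some request has index $K/2$. Their transcripts thus differ with probability at most $4q\,2^{-K}=o(1)$. Together with Step 1, this proves (c). ∎

### C.2 Proof of Lemma 5

We use bit-fixing routes. Let $m=3K$. A cell is indexed by a *name* in $\{0,1\}^m$, a *level* in $\{0,\dots,(K-1)(m+1)\}$, and a *position* in a $K^7\times K^7$ square. This is a box in dimension $m+3$ with at most $3K^{16}n$ cells. *Line $i$* of a level is row $i$ of the square if the level is even, and column $i$ if it is odd.

We assign connected sets of cells, called *blocks*, to vertices and arcs.

- A vertex $u$ of layer $j$ receives line $1$ at name $u$ and level $(j-1)(m+1)$. If $u$ is a source or sink, the first cell of this block gets the same status.
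- An arc $(u,v)$ leaving layer $j$ receives one block for each $k=1,\dots,m$, at level $(j-1)(m+1)+k$. This block uses the two names matching the pattern
$$(v_1,\dots,v_{k-1},*,u_{k+1},\dots,u_m).$$
At both names it occupies line $i$, where $i$ is the lexicographic rank of $(u,v)$ among the arcs leaving layer $j$ with this pattern. If $i>K^7$, the block is omitted.

The blocks are disjoint. Inside each block, join adjacent cells in both directions. For an arc $(u,v)$, list the block of $u$, the $m$ blocks of the arc, and the block of $v$. Consecutive blocks lie on consecutive levels, share one name, and occupy crossing lines. When both are present, add a directed arc from the lower block to the upper one at the crossing.

A source–sink path in the network projects to one in the graph. If no block is omitted, vertex-disjoint paths in the graph lift to cell-disjoint paths. Exactly $2n$ pairs $(u,v)$ match each pattern, and there are at most $Kmn$ patterns over all layers. By Lemma 4(b), no block is omitted with probability $1-o(1)$. Lemma 4(a) then supplies the paths under Yes.

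Finally, one probe identifies the block containing a given cell, and a second identifies the block containing the cell above it. These determine its outgoing arcs. A third probe determines its terminal status. ∎

### C.3 Proof of Lemma 6

The proof treats robust risk as a perimeter functional (Bungert et al., 2023) and bounds it by a continuous flow (Strang, 1983).

**The labels.** Let $\Omega$ be the box, with its cell corners at integer points, and put $w=\theta^2$. Let $s(x)$ equal $1$ on source cells, $-1$ on sink cells and $0$ elsewhere.

Consider a face of a cell through which no arc leaves that cell. This includes faces on $\partial\Omega$. Its *valve* is the part of the cell at distance $t\le2w$ from the face in which every other coordinate is more than $2w$ from an integer. The valves are disjoint. On a valve whose face has outward unit normal $\mathbf n$, set
$$F_0=\big(1-|t-w|/w\big)\,\mathbf n.$$
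Set $F_0=0$ elsewhere. Define
$$b=\operatorname{div}F_0+\theta s,\qquad\eta=\frac{1+rb}2.$$
On the null set of cell faces, valve boundaries and kinks of $F_0$, and outside $\Omega$, set $\eta=1/2$. Within a cell, $\eta$ depends only on the local data. We have
$$r\|b\|_\infty\le2\theta^2,\qquad\|\operatorname{div}F_0\|_{L^1(\mu)}\le4d,\qquad\int\operatorname{div}F_0\,d\mu=0.\tag{6}$$
In particular, $\eta\in[0,1]$.

For a classifier $h$, let $U$ be the set of points in neither stable set. Definition 1 gives
$$2R_r(h)-1=\mu(U)-r\int_{U^c}bh\,d\mu.\tag{7}$$

**Proof of (a).** Let $\mathcal S$ be the set of cells reachable from a source. It contains all sources and no sink, and no arc leaves it. From each cell of $\mathcal S$, remove a slab of width $w$ along every face not shared with another cell of $\mathcal S$. Each trimmed face has a valve. Let $k\le2dN$ be the number of trimmed faces. Let $A$ be the union of the resulting closed boxes, and let $h$ be positive exactly on $A$.

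The valve of a trimmed face contributes $(1-4w)^{d-1}\ge1-4dw$ to $\int_A\operatorname{div}F_0\,dx$. All other valves contribute zero. Each source cell keeps volume at least $1-2dw$, and $h=-1$ almost everywhere on sink cells. Using $h=2\cdot\mathbf 1_A-1$ and (6),
$$\int bh\,d\mu\ge(1-4dw)\,\frac{2k+\theta\tau}N.\tag{8}$$

Every $x\in U$ is within distance $r$ of some $x'\in\partial A$, and some coordinate $x'_i$ lies in $\mathbb Z+\{0,\pm w\}$. There are two cases.

- Another coordinate $x'_j$ is within $w$ of an integer. Then $x_i$ is within $r$ of $\mathbb Z+\{0,\pm w\}$, and $x_j$ is within $2w$ of $\mathbb Z$. Such points have $\mu$-measure at most $d^2\cdot6r\cdot4w$.
- No other coordinate is within $w$ of an integer. Then membership in $A$ near $x'$ depends only on coordinate $i$, so $x'$ lies on the inner face of a removed slab. The corresponding points $x$ have $\mu$-measure at most $2rk/N$.

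Thus $\mu(U)/r\le2k/N+24d^2w$. Combining this with (6), (7) and (8),
$$\begin{aligned}\frac{2R_r(h)-1}r&\le(1+2\theta^2)\Big(\frac{2k}N+24d^2w\Big)-(1-4dw)\frac{2k+\theta\tau}N\\&\le-\frac{\theta\tau}N+80d^2\theta^2.\end{aligned}$$
Since $80d^2\theta\le\alpha/2$ and $r\theta=\theta^5$, part (a) follows.

**Proof of (b).** Fix the disjoint paths, taking each to be simple. For each step of a path from a cell $C$ to a cell $C'$, consider the field on $C\cup C'$ that points in the direction of the step and has magnitude one minus the distance to the common face. Its divergence is $1$ on $C$ and $-1$ on $C'$. Let $F_1$ be the sum of these fields.

Each cell carries at most two of them, so $|F_1|\le2$. Also, $\operatorname{div}F_1$ equals $s$ on the endpoints of the paths and vanishes elsewhere. Hence
$$\|s-\operatorname{div}F_1\|_{L^1(\mu)}\le\tau/N-2\alpha.\tag{9}$$

On a valve with normal $\mathbf n$, we have $F_1\cdot\mathbf n\le2w$. Indeed, no path exits through the valve's face. A field belonging to the opposite face has magnitude at most $2w$ there, and fields belonging to the remaining faces are orthogonal to $\mathbf n$. It follows that, almost everywhere in $\Omega$,
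$$|F_0+\theta F_1|^2\le1+4\theta w+4\theta^2\le1+8\theta^2.$$
So the field $F=(1-6\theta^2)(F_0+\theta F_1)$ satisfies $|F|\le1-2\theta^2$.

Let $h$ be any classifier. Let $\varphi$ be its signed distance function
$$\operatorname{dist}(x,\{h=-1\})-\operatorname{dist}(x,\{h=1\}),$$
divided by $r$ and clipped to $[-1,1]$. For constant $h$, take $\varphi=h$. Then $\varphi$ is $(1/r)$-Lipschitz and equals $h$ on $U^c$. Its gradient vanishes almost everywhere on $\{|\varphi|=1\}$, so $\mu(U)\ge r\int|\nabla\varphi|\,d\mu$. By (6) and (7),
$$\begin{aligned}\frac{2R_r(h)-1}r&\ge(1-2\theta^2)\int|\nabla\varphi|\,d\mu-\int b\varphi\,d\mu\\&\ge-\int F\cdot\nabla\varphi\,d\mu-\int b\varphi\,d\mu\\&=\int(\operatorname{div}F-b)\,\varphi\,d\mu.\end{aligned}$$
The integration by parts is valid line by line. Each summand of $F$ is parallel to a coordinate axis, is Lipschitz along lines in that direction, and vanishes at the ends of its support on each such line.

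By (6) and (9),
$$\|b-\operatorname{div}F\|_{L^1(\mu)}\le\theta(\tau/N-2\alpha)+6\theta^2(4d+1)\le\theta(\tau/N-3\alpha/2).$$
Since $|\varphi|\le1$ and $h$ was arbitrary, part (b) follows. ∎

### C.4 Completing the proof

Draw a graph from Yes or No, map it to a network by Lemma 5, and define $\eta$ by Lemma 6 with $\alpha=n/(8KN)$. The box and the radius depend only on $K$. For large $K$, we have $\alpha\ge K^{-18}$ and $\theta\ge K^{-20}$.

By Lemma 4(b), $|\tau-\bar\tau|/N\le\alpha/4$ with probability $1-o(1)$. Therefore, with probability $1-o(1)$,
$$2R_r^*-1\le\theta^5\Big(-\frac{\bar\tau}N+\frac{3\alpha}4\Big)\ \text{ under No},\qquad2R_r^*-1\ge\theta^5\Big(-\frac{\bar\tau}N+\frac{5\alpha}4\Big)\ \text{ under Yes}.$$
These two ranges for $R_r^*$ are separated by $\theta^5\alpha/4>2K^{-120}$. An estimator with the accuracy and success probability in Theorem 2 would thus distinguish Yes from No with advantage $1/3-o(1)$.

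Each of its label queries can be simulated with three probes. If it used at most $2^{K/2}/3$ labels, this would contradict Lemma 4(c). ∎
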